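# Counting Signs Across Splits: Variable Importance Tests for Arbitrary Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Held-out importance scores change from one train-test split to the next, and analysts trust a variable more when its score stays positive. Because the splits reuse the same subjects, it is unclear whether such agreement is evidence. We show that it is, for the PermuCATE measure of importance in heterogeneous treatment effects. If at most half of the data is held out, an unimportant variable scores positively on all of $M$ random splits with probability at most $1/(M+1)$. More generally, if $N$ scores are non-positive, then $(2N+1)/(M+1)$ is a p-value. This holds in finite samples under a sign symmetry, and asymptotically under conditions that justify a single split. No stability of the learner is required. The bound $1/(M+1)$ is attained, and it fails when more than half of the data is held out. For least squares and kernel learners, counting signs over half-splits reproduces a full-sample test.

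## 1. Introduction

Finding the covariates that modify a treatment effect requires flexible models, and clinical samples leave few subjects to spare for validation. Paillard et al. (2025) proposed PermuCATE for this task. It fits the Conditional Average Treatment Effect (CATE) on a training set, resamples one covariate given the others on a test set, and records the increase in risk. Their analysis rests on a cancellation: the squared error of the fitted model enters both risks and drops out of their difference. With exact nuisance functions, an unimportant variable has expected score zero whatever model was fitted.

To use all subjects, they compute the score on five folds and apply the corrected t-test of Nadeau and Bengio (2003). That correction postulates a value for the correlation between splits. For an unimportant variable, however, the part of the model that uses the variable is fitted noise. Its direction need not settle as the sample grows, so the dependence between splits is set by the learner.

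This suggests a more basic question. *How often can an unimportant variable look important on every split?* One split is positive about half of the time. Since any two splits share much of their data, one might expect that an unstable learner could make all of them agree. We show that no learner can.

**Contributions.**

- We prove that the number of non-positive scores across random splits yields a p-value for every learner. To our knowledge, earlier results for arbitrary learners bound the probability of $M$ positive scores only by $1/2$. We obtain $1/(M+1)$.
- We prove this for any held-out average that satisfies a single-split Lyapunov condition. This covers covariates that are prognostic or confounding, and it gives lower confidence bounds on the total Sobol index.
- We show that the bound is attained, that one half is the largest admissible test fraction, and that sign counting can recover the power lost by splitting.

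The proofs are collected in the appendix.

## 2. Related Work and Setting

### 2.1. Related Work

We start with inference for permutation importance. The conditional randomization test (Candès et al., 2018) and its holdout version (Tansey et al., 2022) test conditional independence exactly. The first refits the model for each variable and each draw, and the second tests on a single split. Reyero Lobo et al. (2025) show that the usual t-test can fail under the null, and propose a variance inflation and a nonparametric test on held-out data.

A second line of work aggregates splits. Rules such as twice the mean or twice the median p-value allow arbitrary dependence (Rüschendorf, 1982; Meinshausen et al., 2009), with refinements under exchangeability (Gasparin et al., 2025). They must allow all splits to be identical, so signs alone cannot take them below level $1/2$. Sharper calibrations assume a stable learner (Bayle et al., 2020), a convergent one (Fava, 2025), or a limiting null law for the aggregate (Guo and Shah, 2025). Two recent preprints bound the error of cross-validation over all symmetric learners (arXiv:2612.41595; arXiv:2612.42377). Those bounds concern second moments rather than agreement of signs. Stability selection (Shah and Samworth, 2013) also counts successes, but relies on success being rare on each subsample. Sequential validation (Luedtke and van der Laan, 2016) handles arbitrary learners by replacing random splits with nested training sets.

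Our closest antecedent is the typical value theorem of Hartigan (1969), which gives the probability $1/(M+1)$ for subsample means of symmetric observations. Nothing is learned there, whereas our test function is chosen from the complement of each subsample. Our finite-sample proof adapts the tournament count behind the jackknife+ (Barber et al., 2021). Related factors of two appear in Ramdas et al. (2023) and Guan (2024). The last step of that proof is the convex-order argument of Meng (1994). The asymptotic proof uses the replacement method of Mossel et al. (2010).

### 2.2. Problem setting

The data $D=(Z_1,\dots,Z_n)$ are i.i.d., with a law that may depend on $n$. An observation contains covariates $X\in\mathbb R^d$, a treatment $A$, an outcome $Y$, and independent random numbers used for resampling. The CATE is $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$. The importance of covariate $j$ is the total Sobol index
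$$\Psi_j^*=\mathbb E\big[\mathrm{Var}(\tau(X)\mid X^{-j})\big],$$
and the null hypothesis is $\Psi_j^*=0$.

**Random splits:** A split consists of a test set $B\subseteq\{1,\dots,n\}$ and a seed $\omega$, jointly independent of $D$. In a *Bernoulli split*, each index enters $B$ independently with probability $q$. In a *fixed-size split*, $B$ is uniform among sets of size $n_B$, with $n_B/n\to q$. A learner is any measurable function of the training information $\mathcal T=(B,\omega,(Z_i)_{i\notin B})$.

**The PermuCATE score:** The learner returns an estimate $\hat\tau$ and a pseudo-outcome $\varphi$, such as the doubly robust one (Kennedy, 2023). Let $\tilde X_1,\dots,\tilde X_P$ be copies of $X$ whose $j$th coordinate is redrawn independently from a sampler given $X^{-j}$. The sampler is *exact* if it uses the true conditional law. The score is
$$\hat\Psi=\frac1{|B|}\sum_{i\in B}s(Z_i),\qquad s(Z)=\frac1{2P}\sum_{k=1}^P\Big\{(\varphi-\hat\tau(\tilde X_k))^2-(\varphi-\hat\tau(X))^2\Big\}.\tag{1}$$
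We write $P=\infty$ when the draws are integrated out, and set $\hat\Psi=0$ if $B$ is empty. The original algorithm obtains its draws by shuffling residuals within the test set. That version is treated in Proposition 3.6.

## 3. Sign-counting algorithm

The procedure discards the size of each score and needs no variance estimate. The same $M$ fitted models serve all $d$ covariates.

> **Algorithm 1: Sign counting**
>
> **Input:** data $D$, number of splits $M$, test fraction $0<q\le 1/2$.
>
> 1. Draw $M$ independent splits.
> 2. On each split, fit the learner and compute $\hat\Psi$.
> 3. Let $N$ be the number of splits with $\hat\Psi\le0$.
> 4. **Return** $\hat p=(2N+1)/(M+1)$.

Let $p(D)=\mathbb P(\hat\Psi\le0\mid D)$ be the frequency of non-positive scores over all splits. Given $D$, the count $N$ is binomial with parameters $M$ and $p(D)$. The first guarantee uses a symmetry.

**Assumption 3.1.** There is a measurable involution $\iota$ that preserves the law of $Z$, such that applying $\iota$ to every test observation changes $\hat\Psi$ into $-\hat\Psi$.

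**Proposition 3.2.** *Under Assumption 3.1, use Bernoulli splits with $q\le1/2$. For all $n$, $M$ and $\alpha\in(0,1)$,*
$$\mathbb P(\hat p\le\alpha)\le\alpha,\qquad \mathbb P(2p(D)\le\alpha)\le\alpha .$$
*In particular, $\mathbb P(N=0)\le 1/(M+1)$.* The proof is in Appendix A.2.

Thus 19 positive scores out of 19 are significant at level 5%.

**Remark 3.3.** Take an exact sampler with $P=1$, and a pseudo-outcome fixed in advance such that $\varphi\perp\!\!\!\perp X^j\mid X^{-j}$. Represent an observation as $(X,\tilde X_1,\varphi,V)$, where an independent uniform variable $V$ generates the remaining data from their conditional law. Exchanging $X$ and $\tilde X_1$ then satisfies Assumption 3.1.

If $\varphi$ takes two values and $\mathbb E[\varphi\mid X]=\tau(X)$, this conditional independence is equivalent to $\Psi_j^*=0$. In a 1:1 randomized trial with a binary outcome, one can take $\varphi=(2A-1)(2Y-1)$. Any bounded unbiased pseudo-outcome can also be rounded at random to the ends of its range, keeping its mean.

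Rounding adds noise, and a fixed pseudo-outcome rules out learned regression adjustment. Without these devices the null only gives a score with mean zero. Our main result shows that this suffices.

**Assumption 3.4.** There are a number $\sigma\ge0$ and a function $h$, both determined by $\mathcal T$, such that with probability tending to one
$$\hat\Psi\le\sigma\,(T+\rho),\qquad T=|B|^{-1/2}\sum_{i\in B}h(Z_i).$$
For a fresh observation $Z$, the variable $h(Z)$ has mean zero and variance one given $\mathcal T$ when $\sigma>0$, and $h=0$ when $\sigma=0$. Moreover, $\rho\to0$ and $n^{-1/2}\,\mathbb E[|h(Z)|^3\mid\mathcal T]\to0$ in probability.

This is a standard sufficient condition for a one-sided z-test on one split. It places no restriction on how $h$ varies with the training set.

**Proposition 3.5 (main result).** *Let $\hat\Psi$ be any score satisfying Assumption 3.4, with Bernoulli or fixed-size splits and $0<q\le1/2$. There is a sequence $\delta_n\to0$ such that, for all $M$ and $\alpha\in(0,1)$,*
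$$\mathbb P(\hat p\le\alpha)\le\alpha+3\delta_n/\alpha,\qquad \mathbb P(2p(D)\le\alpha)\le\alpha+2\delta_n/\alpha .$$
*In particular, $\limsup_n\mathbb P(N=0)\le1/(M+1)$ for fixed $M$.* The proof is in Appendix A.3.

The proof replaces the test observations by Gaussian vectors, which can be reflected. The training observations are never replaced, which is why the learner can be arbitrary.

**Properties.** We now give conditions under which PermuCATE meets Assumption 3.4. All moments below are conditional on $\mathcal T$ and assumed finite. Let $b(x)=\mathbb E[\varphi\mid X=x]-\tau(x)$ be the bias of the pseudo-outcome. Let $\chi^2$ be the chi-square divergence of the sampler from the true conditional law, averaged over $X^{-j}$. Call a function $s$ *Lyapunov* if
$$n^{-1/2}\,\mathbb E|s-\mathbb Es|^3/\mathrm{Var}(s)^{3/2}\to0$$
in probability, with $0/0=0$.

**Proposition 3.6.** *Suppose that $\mathrm{Var}(\varphi\mid X)\ge c$ for a constant $c>0$, and that $\sqrt n\,\|b\|_2\to0$ in probability.*

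*(a) Let $\Psi^*_j=0$ and let $s$ in (1) be Lyapunov. Assumption 3.4 holds if the sampler is exact, or if $\sqrt n\,\chi\,\|\hat\tau-\tau\|_\infty\to0$ in probability.*

*(b) Let $\Psi^*_j=0$, and let $X^j-\nu_j(X^{-j})$ be independent of $X^{-j}$ for a known function $\nu_j$. Compute $\hat\Psi$ from $P\to\infty$ independent shuffles of these residuals within the test set. Assumption 3.4 holds if $\hat\tau$ and $\mathbb E[\varphi^2\mid X]$ are uniformly bounded and the projection (6) of the score is Lyapunov.*

*(c) Let $\Psi_j^*$ be arbitrary and the sampler exact. Let $\hat L$ be the test-set mean of*
$$s'(Z)=2s(Z)-\frac1{2P}\sum_{k=1}^P\big(\hat\tau(X)-\hat\tau(\tilde X_k)\big)^2,$$
*and let $s'$ be Lyapunov. For fixed $0\le k<M$, the $(k+1)$th smallest of $M$ values of $\hat L$ exceeds $\Psi^*_j$ with probability at most $(2k+1)/(M+1)+o(1)$.*

The proof is in Appendix A.4.

For the doubly robust pseudo-outcome, $b=0$ when the propensity is known. Otherwise the condition on $b$ is a product-rate condition on the nuisance errors. With a known propensity and an exact sampler, $\hat\tau$ need not be consistent. By part (c), the minimum of $\hat L$ over 19 splits is an asymptotic 95% lower confidence bound. The idea of a functional that stays below the target for every fitted model comes from floodgate (Zhang and Janson, 2020).

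The guarantee does not extend to Leave-One-Covariate-Out importance (Hines et al., 2022). Under the null, its conditional mean is a difference of two estimation errors. A poorly fitted sub-model can therefore make every split positive.

## 4. Worked examples

The results in this section are analytical. We ran no simulations.

**Variable importance in a linear model.** Let $X$ be a centered nondegenerate Gaussian vector of fixed dimension, and use the exact sampler with $P=\infty$. Let $\varphi=\beta^\top X+e$, where the law of $(X,e)$ is fixed, $\mathbb E[e\mid X]=0$, $\mathrm{Var}(e\mid X)\ge c$ and $\mathbb Ee^4<\infty$. Put
$$r=X^j-\mathbb E[X^j\mid X^{-j}],\qquad v=\mathbb Er^2,\qquad \varsigma^2=\mathbb E[e^2r^2]/v^2,$$
and take $\beta_j=\mu\varsigma/\sqrt n$ with $\mu$ fixed.

**Proposition 4.1.** *Fit $\hat\tau$ by least squares and use Bernoulli splits with $q=1/2$. The $M$ scores satisfy, jointly in distribution,*
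$$n\hat\Psi_m\;\to\; v\varsigma^2(\zeta_0^2-\zeta_m^2),\qquad m=1,\dots,M.$$
*Here $\zeta_0\sim\mathcal N(\mu,1)$ is the limit of the full-sample Wald statistic for $\beta_j$, and $\zeta_1,\dots,\zeta_M$ are standard normal, all mutually independent.* The proof is in Appendix A.5.

Each split therefore compares the full-sample statistic with a fresh draw from its null law. As $n$ and then $M$ grow, $N/M$ becomes the two-sided Wald p-value. At level 5% and power 80%, Algorithm 1 then needs 1.21 times the sample size of the Wald test, while a z-test on one half-split needs 1.60 times. As $\alpha\to0$, these ratios tend to 1 and 2. Only a sign has to be learned here, so a single split could narrow the gap by using a larger test set.

**Variable importance in high dimension.** Let $X^j$ be a fair sign independent of $X^{-j}$, with the exact sampler, $P=\infty$ and a fixed pseudo-outcome. For a symmetric kernel $\mathcal K$, take
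$$\hat\tau(x)=x^j\sum_{l\notin B}\mathcal K(x^{-j},X_l^{-j})X_l^j\varphi_l .$$
Then $s=\varphi\,\hat\tau(X)$. Put $k_{il}=\mathcal K(X_i^{-j},X_l^{-j})X_i^j\varphi_iX_l^j\varphi_l$, and let $\eta_i=1$ on $B$ and $\eta_i=-1$ elsewhere. We get
$$4|B|\,\hat\Psi=\sum_{i\ne l}k_{il}-\sum_{i\ne l}\eta_i\eta_lk_{il}.$$
For Bernoulli half-splits, $p(D)$ is thus exactly the wild-bootstrap p-value of the full-sample U-statistic, for every $n$ and $d$. A single split gives a cross U-statistic, whose standardized signal is smaller by a factor $\sqrt2$ in the high-dimensional settings of Kim and Ramdas (2024). Dai et al. (2023) observed a related recovery of information by repeated splitting in the normal means model.

**Sharpness of the guarantees.**

**Proposition 4.2.** *Use Bernoulli splits. In (a)–(c), take the linear model above with $\mu=0$. The learners there satisfy Assumption 3.4.*

*(a) For $q=1/2$, least squares gives $\lim_n\mathbb P(N=0)=1/(M+1)$ for every $M$.*

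*(b) For $q<1/2$, some learner gives $\lim_n\mathbb P(N=0)\ge(2\sqrt{q(1-q)}-o(1))/M$ as $M\to\infty$.*

*(c) For $q>1/2$, a constant learner gives $\lim_n\mathbb P(N=0)\ge M^{-(1-q)/q+o(1)}$ as $M\to\infty$. No bound of order $1/M$ holds.*

*(d) In Proposition 3.2, $2p(D)$ cannot be replaced by $Cp(D)$ for any $C<2$, even if $\alpha$ is restricted to be small.*

The proof is in Appendix A.6. For the 80/20 split of Paillard et al. (2025), the constant in (b) is $0.8$.

## 5. Discussion

Agreement across overlapping splits has a calibration that holds for every learner. The cancellation in PermuCATE centers the score, and the randomness of the split does the rest. For a typical learner the test is conservative when $q$ is small, so we suggest half-splits, where it matched the full-sample statistic in both examples. Proposition 3.5 does not use the causal structure and applies to other held-out averages.

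**Limitations and future work.** Proposition 3.5 comes with no useful rate. Sign counting does not repair a bias that invalidates a single split, and we treated within-fold shuffling only for known $\nu_j$. The smallest p-value is $1/(M+1)$, so multiplicity corrections require more fits. Finally, the example behind Proposition 4.2(d) violates the Lyapunov condition. We do not know the best constant for small $\alpha$ under Assumption 3.4. It lies between 1 and 2.

## Impact Statement

These results may help limit false claims of treatment effect modification. They require the learner and the number of splits to be fixed in advance, and every split to be reported.

## A. Supplementary Materials

### A.1. Reduction to one inequality

Both validity results follow from the inequality
$$\mathbb E\big[f(D)\,\mathbf 1\{\hat\Psi\le0\}\big]\ \ge\ \tfrac12\big(\mathbb Ef(D)\big)^2-\delta\qquad\text{for all measurable }f\text{ with values in }[0,1].\tag{2}$$

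**Lemma A.1.** *If (2) holds with $\delta\ge0$, then $\mathbb P(\hat p\le\alpha)\le\alpha+3\delta/\alpha$ and $\mathbb P(2p(D)\le\alpha)\le\alpha+2\delta/\alpha$.*

*Proof.* Write $p=p(D)$. The left side of (2) equals $\mathbb E[fp]$. For $t\in[0,1]$, take $f=\mathbf 1\{p<t\}$ and $a=\mathbb Ef$. With $U$ uniform on $[0,1]$,
$$\mathbb E(t-p)_+\le ta-a^2/2+\delta\le t^2/2+\delta=\mathbb E(t-U)_++\delta.\tag{3}$$
Since $\mathbf 1\{2p\le\alpha\}\le2(\alpha-p)_+/\alpha$, the second claim follows.

For the first claim, let $k$ be the largest integer with $2k+1\le\alpha(M+1)$. If $k<0$, the test never rejects. Otherwise $\hat p\le\alpha$ means $N\le k$, and $\mathbb P(N\le k)\le\mathbb Eg(p)$, where
$$g(x)=\frac{\mathbb E\big(2k+1-\mathrm{Bin}(M,x)\big)_+}{k+1}.$$
This is the Bernstein polynomial of a convex nonincreasing sequence, so it is convex and nonincreasing. Also $g'(0)=-M/(k+1)$. Apply (3) to the representation
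$$g(x)=g(1)-g'(1)(1-x)+\int_0^1g''(t)(t-x)_+\,dt$$
to get $\mathbb Eg(p)\le\mathbb Eg(U)+\delta M/(k+1)$.

The variable $\mathrm{Bin}(M,U)$ is uniform on $\{0,\dots,M\}$, so $\mathbb Eg(U)=(2k+1)/(M+1)\le\alpha$. Maximality of $k$ gives $3(k+1)>\alpha(M+1)$, hence $M/(k+1)<3/\alpha$. ∎

### A.2. Proof of Proposition 3.2

Let $D^B$ be the data with $\iota$ applied to the test observations. The triples $(D,B,\omega)$ and $(D^B,B,\omega)$ have the same law, and at least one of their two scores is non-positive. Therefore
$$2\,\mathbb E[f(D)\mathbf 1\{\hat\Psi\le0\}]\ \ge\ \mathbb E\min\{f(D),f(D^B)\}\ \ge\ \mathbb E[f(D)f(D^B)].$$

Let $\mathcal J$ denote composition with $\iota$, a self-adjoint involution on square-integrable functions of $Z$. The last expectation equals $\langle f,\mathcal Rf\rangle$, where $\mathcal R=((1-q)I+q\mathcal J)^{\otimes n}$. Each factor has spectrum in $\{1,1-2q\}$, so $\mathcal R$ is positive semidefinite. It also fixes constants, which gives $\langle f,\mathcal Rf\rangle\ge(\mathbb Ef)^2$. Thus (2) holds with $\delta=0$, and Lemma A.1 applies. ∎

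### A.3. Proof of Proposition 3.5

Let $\delta_n\ge0$ be the smallest $\delta$ for which (2) holds. By Lemma A.1, it suffices to show that $\delta_n\to0$. Fix any sequence of functions $f=f_n$ with values in $[0,1]$, and fix $\varepsilon\in(0,1)$. We prove that
$$\mathbb E[f\,\mathbf 1\{\hat\Psi\le0\}]\ge\tfrac12(\mathbb Ef)^2-9\varepsilon-o(1).\tag{4}$$
The parameters $L,\ell,\gamma,K$ below depend only on $\varepsilon$ and $q$.

**Step 1: smoothing the sign.** Choose $\kappa_n>0$ tending to zero so that the $\mathcal T$-measurable event
$$G=\big\{B\neq\emptyset,\ \ |B|^{-1/2}\,\mathbb E[|h(Z)|^3\mid\mathcal T]\le\kappa_n\big\}$$
has probability tending to one. Set $u=h/\sqrt{|B|}$ on $G$ and $u=0$ elsewhere. Redefine $T=\sum_{i\in B}u(Z_i)$, which changes nothing on $G$.

Take a smooth $\psi:\mathbb R\to[0,1]$ that vanishes on $[\varepsilon,\infty)$ and satisfies $\psi(t)+\psi(-t)=1$. Let $L=\sup|\psi'|$. Outside an event of probability $o(1)$, we have $\mathbf 1\{\hat\Psi\le0\}\ge\psi(T)$ unless $\sigma>0$ and $|T|<\varepsilon$. By the Berry–Esseen theorem given $\mathcal T$, that exception has probability at most $\varepsilon+o(1)$. Hence
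$$\mathbb E[f\,\mathbf 1\{\hat\Psi\le0\}]\ge\mathbb E[f\psi(T)]-\varepsilon-o(1).$$

**Step 2: passing to a finite alphabet.** Choose an integer $\ell\ge2$ with $L/\sqrt\ell\le\varepsilon$. Generate the data as follows. Draw an array $W=(Z_{i,a})_{i\le n,\,a\le\ell}$ of i.i.d. observations and independent uniform indices $\xi_i\in\{1,\dots,\ell\}$. Then set $Z_i=Z_{i,\xi_i}$. For $i\in B$, define
$$t_i=u(Z_i)-\frac1\ell\sum_{a=1}^\ell u(Z_{i,a}),\qquad T^\circ=\sum_{i\in B}t_i .$$
Given $\mathcal T$, the entries of the test rows are i.i.d. and $u$ is centered. It follows that
$$\mathbb E(T-T^\circ)^2\le1/\ell,\qquad \mathbb E\sum_{i\in B}t_i^2\le1,\qquad \mathbb E\sum_{i\in B}|t_i|^3\le8\kappa_n .$$
Replacing $T$ by $T^\circ$ therefore changes $\mathbb E[f\psi(T)]$ by at most $\varepsilon$.

Fix an orthonormal basis of the centered functions on $\{1,\dots,\ell\}$, and let $x_i\in\mathbb R^{\ell-1}$ list its values at $\xi_i$. The vector $x_i$ has mean zero and identity covariance. Every function of $\xi$ is a multilinear polynomial in $x_1,\dots,x_n$, meaning that it is affine in each vector.

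Given $W$, write $f=\sum_Sf_S$, where $f_S$ collects the monomials involving exactly the indices in $S$. These components are orthogonal. Below, $\|\cdot\|$ is the $L^2$ norm over $\xi$ with $(W,B,\omega)$ fixed.

We can write $t_i=\langle a_i,x_i\rangle$, where $a_i$ depends only on $(W,B,\omega,(\xi_l)_{l\notin B})$. Given these variables, $|a_i|^2$ is the conditional mean of $t_i^2$. Jensen's inequality then gives $\mathbb E\sum_{i\in B}|a_i|^3\le8\kappa_n$.

**Step 3: reducing the degree.** Choose $\gamma\in(0,1)$ with $2\gamma(1+L^2)/q\le\varepsilon^2$. Choose an integer $K\ge1/\gamma$ with $(1-\gamma)^K\le\varepsilon$, and set
$$F=\sum_{|S|\le K}(1-\gamma)^{|S|}f_S .$$
Without the restriction $|S|\le K$, this sum is the average of $f$ after each $\xi_i$ is resampled with probability $\gamma$. Thus $\|F\|\le1$, and $F$ is within $\varepsilon$ in norm of a function with values in $[0,1]$. Moreover $f-F=\sum_Sc_Sf_S$ with $0\le c_S\le\min(1,\gamma|S|)$, so $c_S^2\le\gamma|S|$.

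Let $g=\psi(T^\circ)$. For $i\in B$, the only term of $T^\circ$ that depends on $\xi_i$ is $t_i$. The expected variance of $g$ over $\xi_i$, which equals $\sum_{S\ni i}\|g_S\|^2$, is thus at most $L^2\|t_i\|^2$. Summing over $i\in B$ gives
$$\mathbb E\sum_S(1+|S\cap B|)\|g_S\|^2\le1+L^2.$$

Now fix a set $S$ of size $s$. The identity $\binom sk/(k+1)=\binom{s+1}{k+1}/(s+1)$ bounds $\mathbb E[(1+|S\cap B|)^{-1}]$ by $1/(q(s+1))$ for Bernoulli splits, and by $(n+1)/((n_B+1)(s+1))$ for fixed-size splits. For large $n$, both are at most $2/(q(s+1))$. Since $\|f_S\|$ is independent of $B$, Cauchy–Schwarz yields
$$|\mathbb E[(f-F)g]|^2\le(1+L^2)\;\mathbb E\sum_S\frac{c_S^2\|f_S\|^2}{1+|S\cap B|}\le\frac{2\gamma(1+L^2)}q\le\varepsilon^2.$$

**Step 4: setting aside influential indices.** Let $I_i=\sum_{S\ni i}\|F_S\|^2$, so that $\sum_iI_i\le K$. Put
$$\lambda_n=\kappa_n^{1/6},\qquad H=\{i:I_i>\lambda_n\},\qquad J=B\setminus H,\qquad T_J=\sum_{i\in J}t_i.$$
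The set $H$ depends only on $W$ and has at most $K/\lambda_n$ elements. Since $\max_i|t_i|\le(\sum_i|t_i|^3)^{1/3}$,
$$\mathbb E|T^\circ-T_J|\le(K/\lambda_n)(8\kappa_n)^{1/3}\to0.$$
The function $\psi$ is bounded and Lipschitz, and $\|F\|\le1$. Hence $\mathbb E[F\psi(T^\circ)]=\mathbb E[F\psi(T_J)]+o(1)$. Steps 1–4 give
$$\mathbb E[f\,\mathbf 1\{\hat\Psi\le0\}]\ge\mathbb E[F\psi(T_J)]-3\varepsilon-o(1).$$

**Step 5: Gaussian replacement on the test set.** Let $y_i$ be independent standard Gaussian vectors in $\mathbb R^{\ell-1}$. Let $F^\pm$ be $F$ with $x_i$ replaced by $\pm y_i$ for every $i\in J$, and let $T^+=\sum_{i\in J}\langle a_i,y_i\rangle$. We claim that every fixed smooth $\Theta:\mathbb R^2\to\mathbb R$ with bounded third derivatives satisfies
$$\mathbb E\,\Theta(F,T_J)-\mathbb E\,\Theta(F^+,T^+)\to0.\tag{5}$$

We need a form of Bonami's lemma. Let $Q$ be multilinear of degree at most $K$ in independent vectors, each distributed as $x_1$ or $y_1$. Then
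$$\mathbb EQ^4\le C_0^K(\mathbb EQ^2)^2,\qquad C_0=\max\{16,\ 3\mathbb E|x_1|^4,\ 3\mathbb E|y_1|^4\}.$$
To see this, write $Q=Q_0+\langle Q_1,z\rangle$, where $z$ is the last vector. Expanding and using $4ab^3\le2a^2b^2+2b^4$ gives
$$\mathbb EQ^4\le\mathbb EQ_0^4+8\,\mathbb E[Q_0^2|Q_1|^2]+C_0\,\mathbb E|Q_1|^4 .$$
Induct on the number of vectors. We have $\mathbb EQ_0^4\le C_0^K(\mathbb EQ_0^2)^2$, and Minkowski's inequality gives $\mathbb E|Q_1|^4\le C_0^{K-1}(\mathbb E|Q_1|^2)^2$. Cauchy–Schwarz on the middle term then bounds the sum by $C_0^K(\mathbb EQ_0^2+\mathbb E|Q_1|^2)^2$, as required.

To prove (5), fix $(W,B,\omega)$ and replace the vectors indexed by $J$ one at a time. At index $i$, the argument of $\Theta$ has the form
$$\big(F_0+\langle F_1,z\rangle,\ T_0+\langle a_i,z\rangle\big),$$
with $z=x_i$ before the replacement and $z=y_i$ after it. The variables $F_0,F_1,T_0,a_i$ are independent of $z$. In particular, $a_i$ involves only training indices, which are never replaced. Also $\mathbb E|F_1|^2=I_i$.

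Expand to second order in $z$. The two expansions have the same expectation, because $x_i$ and $y_i$ share their first two moments. By the lemma, the expected remainders are at most $C(I_i^{3/2}+\mathbb E|a_i|^3)$, where $C$ depends only on $\Theta,\ell,K$. Summing over $J$ and averaging over $(W,B,\omega)$ bounds the difference in (5) by $C(K\lambda_n^{1/2}+8\kappa_n)$, which tends to zero.

**Step 6: reflection.** Choose a smooth 1-Lipschitz function $\Gamma:\mathbb R\to[0,1]$ whose derivative has compact support, with $|\Gamma(x)-x|\le\varepsilon$ on $[0,1]$. By Step 3, $\|F-\Gamma(F)\|\le3\varepsilon$. Apply (5) to $(x-\Gamma(x))^2$ and to $\Gamma(x)\psi(t)$. This gives
$$\mathbb E(F^\pm-\Gamma(F^\pm))^2\le9\varepsilon^2+o(1),\qquad \mathbb E[F\psi(T_J)]\ge\mathbb E[\Gamma(F^+)\psi(T^+)]-3\varepsilon-o(1).$$

The map $y\mapsto-y$ preserves the joint law, exchanges $F^+$ and $F^-$, and negates $T^+$. Therefore
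$$\begin{aligned}2\,\mathbb E[\Gamma(F^+)\psi(T^+)]&=\mathbb E\big[\Gamma(F^+)\psi(T^+)+\Gamma(F^-)(1-\psi(T^+))\big]\\&\ge\mathbb E[\Gamma(F^+)\Gamma(F^-)]\\&\ge\mathbb E[F^+F^-]-6\varepsilon-o(1).\end{aligned}$$
The last line uses $0\le\Gamma\le1$ and $\mathbb E(F^\pm)^2\le1$.

The monomials remain orthonormal after replacement, so
$$\mathbb E[F^+F^-\mid W,B,\omega]=\sum_{|S|\le K}(-1)^{|(S\setminus H)\cap B|}\,\|F_S\|^2 .$$
Given $W$, the sign has mean $(1-2q)^{|S\setminus H|}\ge0$ for Bernoulli splits, with $0^0=1$. For fixed-size splits the mean differs from this by $o(1)$, uniformly over $|S|\le K$. Keeping only the term $S=\emptyset$,
$$\mathbb E[F^+F^-]\ge\mathbb E\big(\mathbb E[f\mid W]\big)^2-o(1)\ge(\mathbb Ef)^2-o(1).$$
Combined with the conclusion of Step 4, this proves (4). ∎

### A.4. Proof of Proposition 3.6

Condition on $B$ and on the fitted functions. Put $\Delta=\hat\tau(X)-P^{-1}\sum_k\hat\tau(\tilde X_k)$. The function $s$ equals $\varphi\Delta$ plus a function of $X$ and the draws. Conditioning on these gives $\mathrm{Var}(s)\ge c\|\Delta\|_2^2$. The draws are independent of $X^j$ given $X^{-j}$, so $\mathbb E\,\mathrm{Var}(\hat\tau(X)\mid X^{-j})\le\|\Delta\|_2^2$.

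**(a)** Take a version of $\tau$ that does not depend on $x^j$, and let $w=\hat\tau-\tau$. Then
$$\theta:=\mathbb Es=\mathbb E[b\Delta]+\tfrac12\mathbb E\big[w(\tilde X_1)^2-w(X)^2\big].$$
The last term vanishes for an exact sampler. In general, Cauchy–Schwarz bounds its absolute value by
$$\tfrac12\chi\,\big(\mathbb E\,\mathrm{Var}(w(X)^2\mid X^{-j})\big)^{1/2}\le\chi\|w\|_\infty\|\Delta\|_2 .$$
Hence $|\theta|\le c^{-1/2}(\|b\|_2+\chi\|w\|_\infty)\,\mathrm{sd}(s)$. Assumption 3.4 holds with
$$h=\frac{s-\theta}{\mathrm{sd}(s)},\qquad \sigma=\frac{\mathrm{sd}(s)}{\sqrt{|B|}},\qquad \rho=\frac{\sqrt{|B|}\,\theta}{\mathrm{sd}(s)}.$$
When $\mathrm{sd}(s)=0$, the same bound gives $\hat\Psi=0$ outside an event of vanishing probability, and we take $h=\rho=0$.

**(b)** Let $g(z,z')$ be half the loss increase when subject $z$ receives the residual of subject $z'$. Then $g(z,z)=0$. For independent $Z,Z'$, put $\theta=\mathbb Eg(Z,Z')$ and define the projection
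$$\bar s(z)=\mathbb Eg(z,Z')+\mathbb Eg(Z',z)-\theta.\tag{6}$$
Here take $\Delta=\hat\tau(X)-\mathbb E[\hat\tau(X)\mid X^{-j}]$. As in (a), $\theta=\mathbb E[b\Delta]$. Since $\bar s$ is $\varphi\Delta$ plus a function of $X$, we have $\mathrm{Var}(\bar s)\ge c\|\Delta\|_2^2$. The factorization
$$g=\big(\hat\tau(X)-\hat\tau(\tilde X)\big)\Big(\varphi-\frac{\hat\tau(X)+\hat\tau(\tilde X)}2\Big)$$
and the boundedness assumptions give $\|g\|_2\le C\|\Delta\|_2\le C'\,\mathrm{sd}(\bar s)$.

Let $m=|B|\ge2$. The mean of $\hat\Psi$ over shuffles is $m^{-2}\sum_{i\ne l}g(Z_i,Z_l)$, with both indices in $B$. For a uniform permutation $\pi$, the variance of $\sum_ig_{i\pi(i)}$ is at most $\sum_{i,l}g_{il}^2/(m-1)$ (Hoeffding, 1951). So $\hat\Psi$ differs from its mean over shuffles by at most $\|g\|_2/\sqrt{mP}$ in $L^2$.

By the Hoeffding decomposition, that mean equals
$$\Big(1-\frac1m\Big)\Big(\frac1m\sum_{i\in B}\bar s(Z_i)+R\Big),\qquad \mathbb ER^2\le\frac{2\|g\|_2^2}{m(m-1)}.$$
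Both errors are $o_{\mathbb P}(\mathrm{sd}(\bar s)/\sqrt m)$, and we conclude as in (a).

**(c)** For an exact sampler, $\mathbb Es=\mathbb E[b\Delta]+\mathbb E\,\mathrm{Cov}(\tau,\hat\tau\mid X^{-j})$. Therefore
$$\mathbb Es'=\Psi_j^*-\mathbb E\,\mathrm{Var}(\hat\tau-\tau\mid X^{-j})+2\mathbb E[b\Delta]\le\Psi^*_j+2\|b\|_2\|\Delta\|_2,$$
while $\mathrm{Var}(s')\ge4c\|\Delta\|_2^2$. So $\hat L-\Psi_j^*$ satisfies Assumption 3.4 with $\rho=\sqrt{|B|/c}\,\|b\|_2$. The $(k+1)$th smallest value exceeds $\Psi^*_j$ exactly when at most $k$ of these differences are non-positive. Proposition 3.5 gives the claim. ∎

### A.5. Proof of Proposition 4.1

For $\hat\tau(x)=\hat\beta^\top x$, integrating out the draws in (1) gives
$$s=\hat\beta_j\,r\big(e-(\hat\beta-\beta)^\top X\big)+\tfrac12\hat\beta_j^2(r^2+v).$$
The vector $\mathbb E[Xr]$ has entry $v$ in position $j$ and zeros elsewhere. Write $\overline{er}_B$ for the test-set mean of $er$. Whenever $\hat\beta-\beta=O_{\mathbb P}(n^{-1/2})$, it follows that
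$$\hat\Psi=v\,\hat\beta_j\big(\beta_j+\overline{er}_B/v+o_{\mathbb P}(n^{-1/2})\big).\tag{7}$$
Least squares satisfies $\hat\beta_j=\beta_j+\overline{er}_{B^c}/v+o_{\mathbb P}(n^{-1/2})$, because the $j$th entry of $\mathrm{Cov}(X)^{-1}X$ is $r/v$.

Let $\eta_{im}=\pm1$ indicate whether $i$ is tested in split $m$, and set
$$\zeta_{0,n}=\mu+\frac{\sum_ie_ir_i}{v\varsigma\sqrt n},\qquad \zeta_{m,n}=\frac{\sum_i\eta_{im}e_ir_i}{v\varsigma\sqrt n}.$$
Then (7) reads
$$n\hat\Psi_m=v\varsigma^2(\zeta_{0,n}-\zeta_{m,n})(\zeta_{0,n}+\zeta_{m,n})+o_{\mathbb P}(1).$$
The full-sample Wald statistic, with the sandwich standard error, is $\zeta_{0,n}+o_{\mathbb P}(1)$. These $M+1$ sums are uncorrelated and have unit variance. The multivariate central limit theorem completes the proof. ∎

The sample-size ratios in Section 4 are ratios of $\mu^2$. Let $\Phi$ be the standard normal distribution function. The Wald test rejects when $|\zeta_0|>1.960$, and the large-$M$ sign count rejects when $|\zeta_0|>2.241$. They reach power 80% at $\mu\approx2.80$ and $\mu\approx3.08$. The single-split statistic tends to $\mathrm{sign}(\zeta_0-\zeta_1)(\zeta_0+\zeta_1)/\sqrt2$. With $x=\mu/\sqrt2$, its power is $\Phi(x)\Phi(x-1.645)+\Phi(-x)\Phi(-x-1.645)$, which reaches 80% at $\mu\approx3.54$.

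### A.6. Proof of Proposition 4.2

In (a) and (b), Assumption 3.4 follows from (7), with $h$ proportional to $\mathrm{sign}(\hat\beta_j)\,er$. In (c), it holds because $s$ is a fixed centered function with a finite third moment.

**(a)** By Proposition 4.1, the limit is the probability that $|\zeta_0|$ is the largest of $M+1$ i.i.d. continuous variables.

**(b)** Use least squares and reverse the sign of $\hat\beta_j$. By (7), a score is asymptotically positive exactly when the training and test sums of $er$ have opposite signs. Put $a=\sqrt{q(1-q)}$. The normalized test and training sums converge jointly to
$$q\zeta_0+a\zeta_m\qquad\text{and}\qquad(1-q)\zeta_0-a\zeta_m,$$
where the $\zeta$'s are independent standard normal variables. Given $\zeta_0$, the two signs agree when $\zeta_m$ lies in an interval of length $|\zeta_0|/a$. Hence
$$\lim_n\mathbb P(N=0)\ge\mathbb E\Big(1-\frac{|\zeta_0|}{a\sqrt{2\pi}}\Big)_+^M\sim\frac{2a}M .$$

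**(c)** Take $\hat\tau(x)=x^j$. The standardized scores converge jointly to $\sqrt q\,\zeta_0+\sqrt{1-q}\,\zeta_m$. Put $a=\sqrt{q/(1-q)}$ and $z_M=\Phi^{-1}(1-1/M)$. For $M\ge2$,
$$\lim_n\mathbb P(N=0)=\mathbb E\,\Phi(a\zeta_0)^M\ge\tfrac14\,\mathbb P(\zeta_0\ge z_M/a)=M^{-1/a^2+o(1)}.$$

**(d)** Let $X^1$ and $\varphi$ be independent fair signs, and let $X^2$ be independent and uniform on $[0,1]$. Take $j=1$, $P=\infty$ and $q=1/2$. For $\hat\tau(x)=x^1g(x^2)$ we have $s=\varphi X^1g(X^2)$. Negating $X^1$ therefore satisfies Assumption 3.1.

Fix $1\le\ell<n$. Let $t^*$ be the $\ell$th smallest training value of $X^2$, with $t^*=\infty$ if there are fewer than $\ell$ training subjects. Let the seed $\omega$ be an independent fair sign. For $\Lambda>0$, the learner sets
$$g(t)=\begin{cases}\exp(-\Lambda t),&t<t^*,\\ \omega\exp(-\Lambda t),&t\ge t^*.\end{cases}$$

Rank the subjects by $X^2$. With probability tending to one as $\Lambda\to\infty$, all gaps between their values exceed $(\log2)/\Lambda$. The lowest-ranked test subject then determines the sign of $\hat\Psi$. Its term is multiplied by $\omega$ exactly when its rank exceeds $\ell$.

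Independently of the gaps, the first $\ell$ subjects all have $\varphi X^1=1$ with probability $2^{-\ell}$. When both events occur, the score is positive if any of these subjects is tested. Otherwise it has a fair sign, or $B$ is empty. Thus $p(D)=(2^{-\ell}+2^{-n})/2$, and
$$\liminf_{\Lambda\to\infty}\ \mathbb P\Big(p(D)\le\frac{2^{-\ell}+2^{-n}}2\Big)\ge2^{-\ell}.$$
For $C<2$ and large $n$, the right side exceeds $\alpha=C(2^{-\ell}+2^{-n})/2$. Taking $\ell$ large makes $\alpha$ arbitrarily small. ∎
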